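# Gaussian tests for memory–sample lower bounds in noiseless regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-pass learner with $M$ bits of memory sees exact Gaussian linear measurements of a uniformly random unit vector in $\mathbb R^d$. We give a short proof that, for $d\ge48$, $M\le d^2/64$ and $0<\epsilon\le1/10$, reaching angular error $\epsilon$ with probability at least $1/2$ takes at least $2^{-6}d\log_2(1/\epsilon)$ samples. This contains OpenAI's theorem for $o(d^2)$ bits, whose coefficient is $2^{-16}$. The proof averages success against isotropic Gaussian laws. The conditional laws it has to control are then exact mixtures of these same laws.

## 1 Introduction

A learner that can store $d$ exact Gaussian equations can solve them. The problem changes when only a bounded number of bits may be carried from one equation to the next. OpenAI [3] proved that with $o(d^2)$ bits, estimating a unit vector to accuracy $\epsilon$ takes at least a constant times $d\log(1/\epsilon)$ equations. We give a simpler proof in the same model.

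**Definition 1.1 (Finite-state learner).** Let $d\ge2$, $M\ge0$ and $T\ge0$ be integers, and let $0<\epsilon\le1/10$. A signal $s\in S^{d-1}$ generates pairs $(X_t,\langle X_t,s\rangle)$, $1\le t\le T$, with independent rows $X_t\sim N(0,I_d)$. A learner sees each pair once, in order, and at each index occupies one of at most $2^M$ states.

On seeing a pair, the learner chooses its next state and whether to stop. The probabilities of these choices are functions of the index, the present state and the pair. It may stop before the first pair, and it must stop by index $T$. It then outputs a unit vector $\hat s$, drawn from a law determined by its terminal state and stopping index. It *succeeds* if $\arccos\langle\hat s,s\rangle\le\epsilon$.

All these rules may depend on $d,M,T,\epsilon$ and on a shared random seed. The seed and the initial state, taken together, are independent of the signal and the rows. All other random choices use fresh randomness. The experiment is jointly measurable, and for almost every seed the transition and stopping probabilities are measurable in the pair $(x,y)$ for the completion of $N(0,I_d)(dx)\,dy$.

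**Theorem 1.2 (Explicit precision bound).** *Let $d\ge16$ and $k=\lfloor d/8\rfloor$. Let $p$ be the success probability of a learner as in Definition 1.1 when the signal is uniform on $S^{d-1}$, independently of the rows and of the learner's randomness. Then*

$$p\le 2^{(3d/4+1+M/k)\lceil T/k\rceil}\,\epsilon^{(d-1)/2}.\tag{1}$$

*In particular, if $d\ge48$, $M\le d^2/64$ and $p\ge1/2$, then*

$$T\ge2^{-6}d\log_2(1/\epsilon).\tag{2}$$

**Corollary 1.3 (Subquadratic memory; [3, Theorem 1.2 and Corollary 1.3]).** *Let $M(d)=o(d^2)$. For all $d$ above a threshold depending only on this sequence, and all $0<\epsilon\le1/10$, a learner with $M(d)$ bits and success probability at least $2/3$ has $T\ge2^{-16}d\log_2(1/\epsilon)$. Success may be required either for a uniform signal or for every signal.*

*Proof.* Eventually $d\ge48$ and $M(d)\le d^2/64$, so (2) applies. A guarantee for every signal implies the same guarantee on average. ∎

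### Context and ancestry

Steinhardt and Duchi [11] proved memory-dependent lower bounds for sparse noisy regression. Raz [9], addressing a question of Steinhardt, Valiant and Wager [12], showed that parity learning needs quadratic memory or exponentially many samples. Sharan, Sidford and Valiant [10] treated Gaussian regression with exponentially small noise and obtained a bound of order $d\log\log(1/\epsilon)$ in a range of small $\epsilon$. Dagan, Kur and Shamir [1] gave quadratic space bounds for related linear problems.

The order $d\log(1/\epsilon)$ for exact labels is due to OpenAI, in [3] and its companion manuscripts. Two of their proofs are close to ours.

The proof in [3] tests the learner on affine subspheres. It dominates the law of a direction in a random subspace by two comparison laws, and it loses two dimensions for each block of samples. A counting argument is therefore needed to show that enough dimensions remain.

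The proof in [4] tests on balls and loses no dimension. It covers tubes by balls, integrates an inverse Gram determinant, constructs an $L^q$ density for the exact labels, and balances its norm against the volume of a projected ellipsoid. Both proofs need a separate argument at constant accuracy.

Further arguments use projection moments, cap domination or Riesz potentials [5], or mutual information [6, 7, 8]. The papers [4, 5] also obtain the order $d\log(1/\epsilon)$ for $M\le Ad^2$ with any fixed $A$. For large $A$, inequality (1) recovers this only when $\epsilon$ is small in terms of $A$.

We keep the outline of [3, 4]: a scale-weighted bound is propagated backward over blocks, and the choice among $W$ states is paid for by a high moment. Expanding such a moment into independent copies goes back to [10, Section 7]. Drawing the copies in one random subspace, and using beta variables for their scales, comes from [3]. Our Lemma 3.1 is an exact Gaussian counterpart of the domination in [3, Lemma 5.1]. Counting stopping indices within a single block comes from [4]. No result of these papers is used in the proof.

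### Exact observations and Gaussian tests

The simplification comes from the choice of tests. Throughout the proof,

$$d\ge16,\qquad k=\lfloor d/8\rfloor,\qquad a=(d+2)/4,$$

and $\xi,\xi',\xi_1,\xi_2,\dots$ are standard Gaussian vectors in $\mathbb R^d$, independent of each other and of the rows and signal. We write $\Pi_V$ for orthogonal projection onto $V$. For a bounded Borel function $f\ge0$ on $\mathbb R^d$, put

$$\Phi(f)=\sup_{z\in\mathbb R^d,\ r>0}\ r^{2a}\,\mathbb E f(z+r\xi).\tag{3}$$

This is the familiar heat-kernel form of a Besov norm of negative order. Only its definition is needed.

A block of $k$ rows with kernel $K$ has the same labels at $x$ as at $x+r\Pi_K\xi$. When $x\sim N(z,r^2I)$, adding this invisible noise costs at most a factor $2^{d/2}$ in density. It then remains to bound a moment of the average of $f$ along $K$, which involves several Gaussian vectors in the same random $K$. Given the earlier vectors, the next one is exactly a mixture of isotropic Gaussians in $\mathbb R^d$, so (3) bounds its contribution directly.

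### Proof of the precision bound

Section 2 reduces to continuous rules and bounds $\Phi$ for a terminal output. Section 3 proves the mixture identity and the moment bound. Section 4 deduces the block estimate and iterates it. There is no covering argument, label-density estimate or loss of dimension. The constants are also small enough that one calculation handles every $\epsilon\le1/10$.

## 2 Continuous rules and terminal outputs

The tests in (3) live in $\mathbb R^d$, while the signal $S$ has the uniform law $\sigma$ on the sphere. We will smooth $\sigma$ slightly and remove the smoothing at the end. The two lemmas of this section allow this.

The *configuration* of a learner is its state, together with its stopping index if it has stopped. A stopped configuration never changes, so unused pairs may be appended to the stream. From a given configuration, $k$ more pairs can lead to at most

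$$(k+1)2^M\le2^{M+k}\tag{4}$$

configurations, since a running learner either keeps running or stops at one of $k$ indices.

**Lemma 2.1 (Continuous rules).** *It suffices to prove (1) for learners with no shared seed whose transition and stopping probabilities are continuous functions of the pair.*

*Proof.* The bound does not depend on the seed, so we may condition on it. The initial configuration remains independent of the signal and rows. The learner now has finitely many rules, one for each index and state. Each is a map from $\mathbb R^{d+1}$ to the simplex of probability vectors on the permitted next configurations.

Every pair $(X_t,\langle X_t,S\rangle)$ has the same law $\nu$. This law is absolutely continuous, because $\langle x,S\rangle$ has a density for $x\ne0$. Each rule therefore lies in $L^1(\nu)$ and can be approximated there by continuous maps. Composing these with the nearest-point projection onto the simplex, which is $1$-Lipschitz, makes them valid rules.

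Run the original and approximating learners on the same data, coupling their choices maximally until they first differ. The probability that they ever differ is at most the sum of the $L^1(\nu)$ errors over all rules and coordinates. This sum can be made arbitrarily small. ∎

Let $\varphi_r$ be the density of $N(0,r^2I_d)$. Then

$$r^{2a}\varphi_r(x)=(2\pi)^{-d/2}\,r^{-(d-2)/2}\,e^{-|x|^2/(2r^2)}.$$

For $|x|=1$ this is largest at $r_0=\sqrt{2/(d-2)}$. Call its maximum $c$. By scaling,

$$r^{2a}\varphi_r(x)\le c\,|x|^{-(d-2)/2}\ \ \text{for all } r>0,\ x\in\mathbb R^d,\qquad r_0^{2a}\varphi_{r_0}=c\ \ \text{on } S^{d-1}.\tag{5}$$

The value of $c$ will cancel. The exponent $a$ was chosen to match Newton's shell theorem [2, Section 9.7], which states that for $d\ge3$ and $z\in\mathbb R^d$,

$$\int|z-s|^{2-d}\,d\sigma(s)=\max\{1,|z|\}^{2-d}\le1.\tag{6}$$

**Lemma 2.2 (Terminal bound).** *Let $\pi$ be a probability law on $S^{d-1}$, let $\eta>0$, and put*

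$$g(s)=\pi\{u:\arccos\langle u,s\rangle\le\epsilon\},\qquad f(x)=\int\varphi_\eta(x-s)\,g(s)\,d\sigma(s).$$

*Then $\Phi(f)\le c\,\epsilon^{(d-1)/2}$.*

*Proof.* We have $0\le g\le1$, and $\int g\,d\sigma$ is the measure of a cap of angle $\epsilon$. Hence

$$\int g^2\,d\sigma\le\frac{\int_0^\epsilon\sin^{d-2}\theta\,d\theta}{\int_0^\pi\sin^{d-2}\theta\,d\theta}\le\frac{\int_0^\epsilon\theta^{d-2}\,d\theta}{\int_0^{\pi/2}\sin^{d-2}\theta\cos\theta\,d\theta}=\epsilon^{d-1}.$$

Given $z$ and $r$, let $\rho=\sqrt{r^2+\eta^2}\ge r$. By (5), Cauchy–Schwarz and (6),

$$r^{2a}\,\mathbb Ef(z+r\xi)\le\int\rho^{2a}\varphi_\rho(z-s)\,g(s)\,d\sigma(s)\le c\int\frac{g(s)\,d\sigma(s)}{|z-s|^{(d-2)/2}}\le c\,\epsilon^{(d-1)/2}.\qquad∎$$

## 3 Gaussian vectors in a random subspace

Let $K$ be the kernel of a $k\times d$ standard Gaussian matrix. It has dimension $d-k$ almost surely, and its law is orthogonally invariant. The vectors $U_i=\Pi_K\xi_i$ are independent given $K$. We describe their joint law when $K$ is not given, by the invariance argument familiar from the Bartlett decomposition (see [13]).

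We use two standard facts about $B\sim\mathrm{Beta}(m/2,k/2)$. The product of $B$ with an independent $\chi^2_{m+k}$ variable is $\chi^2_m$. Also, for positive integers $h<m/2$,

$$\mathbb EB^{-h}=\prod_{i=1}^h\Bigl(1+\frac{k}{m-2i}\Bigr).\tag{7}$$

**Lemma 3.1 (Exact Gaussian mixture).** *Let $0\le j<k$, $V=\operatorname{span}(U_1,\dots,U_j)$ and $m=d-k-j$. Given $U_1,\dots,U_j$, the vector $U_{j+1}$ has the same law as*

$$U'=\sqrt{1-B}\;\Pi_V\xi'+\sqrt B\;\xi,$$

*where $B\sim\mathrm{Beta}(m/2,k/2)$ is independent of all other variables.*

*Proof.* Almost surely $V$ is a $j$-dimensional subspace of $K$. Given $K$ and $U_1,\dots,U_j$, the vector $U_{j+1}$ is standard Gaussian in $K$. Thus $\Pi_VU_{j+1}$ is standard Gaussian in $V$, and $|\Pi_{V^\perp}U_{j+1}|^2$ is an independent $\chi^2_m$ variable.

Given $B$ and $U_1,\dots,U_j$, the vector $U'$ is centered Gaussian with covariance $\Pi_V+B\,\Pi_{V^\perp}$. After averaging over $B$, its component $\Pi_VU'$ is standard Gaussian in $V$, and $|\Pi_{V^\perp}U'|^2$ is an independent variable with the law of $B\chi^2_{m+k}$, which is $\chi^2_m$.

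It follows that the Gram matrices of $(U_1,\dots,U_j,U_{j+1})$ and $(U_1,\dots,U_j,U')$ have the same law. Both tuples have orthogonally invariant laws, and such a law is determined by the law of the Gram matrix. Indeed, tuples with equal Gram matrices differ by an orthogonal map, so the average of a test function over $O(d)$ depends only on the Gram matrix. The two tuples therefore have the same law. ∎

**Lemma 3.2 (Subspace moment).** *For bounded Borel $f\ge0$, $z\in\mathbb R^d$ and $r>0$,*

$$\mathbb E_K\Bigl[\bigl(\mathbb E_\xi f(z+r\Pi_K\xi)\bigr)^k\Bigr]\le\bigl(2^ar^{-2a}\Phi(f)\bigr)^k.$$

*Proof.* The left side equals $\mathbb E\prod_{i=1}^kf(z+rU_i)$. Fix $0\le j<k$ and use the notation of Lemma 3.1. Given $U_1,\dots,U_j$, $B$ and $\xi'$, the vector $z+rU'$ is Gaussian with covariance $r^2B\,I_d$. By (3),

$$\mathbb E\bigl[f(z+rU_{j+1})\mid U_1,\dots,U_j\bigr]\le r^{-2a}\,\Phi(f)\,\mathbb EB^{-a}.$$

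Put $h=\lceil a\rceil$. Since $m\ge d-2k+1$, $2h\le d/2+3$, $d\ge8k$ and $k\ge2$,

$$m-2h\ge d/2-2k-2\ge2k-2\ge k.$$

Every factor in (7) is thus at most $2$, and Jensen's inequality gives $\mathbb EB^{-a}\le(\mathbb EB^{-h})^{a/h}\le2^a$. Now integrate the $k$ factors of the product one at a time, starting with the last. ∎

## 4 The block estimate and the explicit constant

A block may use all its rows and exact labels to choose among $W$ continuations. We bound the resulting growth of $\Phi$ and then apply the bound to a learner.

**Proposition 4.1 (Block estimate).** *Let $X$ be a $k\times d$ standard Gaussian matrix. For $u$ in a nonempty set of at most $W$ elements, let $f_u\ge0$ be bounded Borel functions on $\mathbb R^d$, and let $\kappa_u(X,y)\ge0$ be Borel weights with sum one. Then*

$$f(x)=\mathbb E_X\sum_u\kappa_u(X,Xx)f_u(x)\qquad\text{satisfies}\qquad\Phi(f)\le2^{3d/4}\,W^{1/k}\max_u\Phi(f_u).$$

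*Proof.* Fix $z$ and $r$. Put $Z=z+r\xi'$, $K=\ker X$ and $Z'=Z+r\Pi_K\xi$. Given $X$, the vectors $Z$ and $Z'$ are Gaussian with mean $z$ and covariances $r^2I$ and $r^2(I+\Pi_K)$. Since $(I+\Pi_K)^{-1}\preceq I$ and $\det(I+\Pi_K)=2^{d-k}$, the density of $Z$ is at most $2^{(d-k)/2}$ times that of $Z'$.

Moreover $XZ'=XZ$, so the weights at $Z'$ do not depend on $\xi$. Writing $F_u(Z,K)=\mathbb E_\xi f_u(Z+r\Pi_K\xi)$, we obtain

$$\mathbb Ef(Z)\le2^{(d-k)/2}\;\mathbb E\sum_u\kappa_u(X,XZ)f_u(Z')\le2^{(d-k)/2}\;\mathbb E\max_uF_u(Z,K).$$

The subspace $K$ is independent of $Z$. For each value of $Z$, Jensen's inequality and Lemma 3.2 give

$$\mathbb E_K\max_uF_u\le\Bigl(\sum_u\mathbb E_KF_u^k\Bigr)^{1/k}\le W^{1/k}\,2^ar^{-2a}\max_u\Phi(f_u).$$

Multiply by $r^{2a}$, use $(d-k)/2+a\le3d/4$, and take the supremum over $z$ and $r$. ∎

*Proof of Theorem 1.2.* By Lemma 2.1, in proving (1) we may assume that there is no seed and that the rules are continuous. Set

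$$n=\lceil T/k\rceil,\qquad\Lambda=2^{3d/4+1+M/k},$$

and extend the stream to $n$ blocks of $k$ pairs. The rules are defined for all pairs, so the learner can be run with any $x\in\mathbb R^d$ as its signal.

**The suffix bound.** Fix $\eta>0$. For each stopped configuration $w$, let $g_w$ and $f_w$ be the functions that Lemma 2.2 assigns to its output law. For a configuration $v$ at index $ik$, define

$$f_{i,v}(x)=\sum_w\mathbb P_x\{\text{the run started from } v \text{ at index } ik \text{ ends in } w\}\,f_w(x),$$

where $\mathbb P_x$ uses signal $x$ and fresh rows. At index $nk$ every configuration is stopped, so $f_{n,v}=f_v$.

For $i<n$, let $\kappa_u(X,y)$ be the probability that block $i+1$, with rows $X$ and labels $y$, leads from $v$ to $u$. The later rows are independent of this block, so

$$f_{i,v}(x)=\mathbb E_X\sum_u\kappa_u(X,Xx)\,f_{i+1,u}(x).$$

By (4), the sum needs at most $2^{M+k}$ terms. Lemma 2.2 and $n$ applications of Proposition 4.1 now give, for every initial configuration $v$,

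$$\Phi(f_{0,v})\le\Lambda^n\,c\,\epsilon^{(d-1)/2}.\tag{8}$$

**Return to the sphere.** Let $p_w(x)$ be the probability that the whole run with signal $x$ ends in $w$. Because the rules are continuous, $p_w$ is continuous by dominated convergence. Apply (8) to the test $z=0$, $r=r_0$, and average over the initial configuration:

$$\Lambda^nc\,\epsilon^{(d-1)/2}\ \ge\ \sum_w\int r_0^{2a}\varphi_{r_0}(x)\,p_w(x)f_w(x)\,dx\ =\ \sum_w\mathbb E\Bigl[g_w(S)\,\bigl(r_0^{2a}\varphi_{r_0}\,p_w\bigr)(S+\eta\xi)\Bigr].$$

Let $\eta\to0$. The functions $\varphi_{r_0}p_w$ are bounded and continuous, so by (5) the right side tends to

$$c\sum_w\mathbb E\bigl[g_w(S)\,p_w(S)\bigr]=c\,p.$$

Cancelling $c$ proves (1).

**The numerical conclusion.** Suppose that $d\ge48$, $M\le d^2/64$ and $p\ge1/2$, and put $\lambda=\log_2(1/\epsilon)>3$. Since $k\ge(d-7)/8\ge d/10$, we have $1+M/k\le d/48+10d/64\le d/4$. Hence $\Lambda\le2^d$. Taking logarithms in (1) gives $-1\le d(T/k+1)-(d-1)\lambda/2$, and so

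$$\frac{dT}{k}\ \ge\ \frac{d-1}{2}\,\lambda-(d+1)\ \ge\ \Bigl(\frac{d-1}{2}-\frac{d+1}{3}\Bigr)\lambda\ =\ \frac{d-5}{6}\,\lambda.$$

Finally, $(d-7)(d-5)\ge d^2-12d\ge3d^2/4$ for $d\ge48$. Therefore

$$T\ \ge\ \frac{(d-7)(d-5)}{48\,d}\,\lambda\ \ge\ \frac{d\lambda}{64},$$

which is (2). ∎

## References

Items [3]–[8] are preprints dated 27 September 2026, forming result 140 of the repository github.com/openai/math.

[1] Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019. arXiv:1902.03498.

[2] E. H. Lieb and M. Loss. *Analysis*, second edition. American Mathematical Society, 2001.

[3] OpenAI. Subsphere methods for memory–sample lower bounds in noiseless Gaussian regression.

[4] OpenAI. Memory and precision in noiseless Gaussian regression.

[5] OpenAI. Projection moments, positive cap domination, and Riesz estimates on the sphere.

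[6] OpenAI. Posterior replicas and conditional information in Gaussian regression.

[7] OpenAI. Localization costs and information growth for exact Gaussian observations.

[8] OpenAI. Replacing Gaussian observations in memory-constrained inference.

[9] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[10] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019, 890–901. arXiv:1904.08544.

[11] J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

[12] J. Steinhardt, G. Valiant and S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.

[13] R. A. Wijsman. Random orthogonal transformations and their use in some classical distribution problems in multivariate analysis. *Annals of Mathematical Statistics* 28 (1957), 415–423.
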